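# Renormalised Pathwise Optimal Control below the Young Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

When a control multiplies a rough signal, pathwise optimisation degenerates unless the oscillations of the control are penalised. Existing theories use penalties that enforce complementary Young regularity. We study the problem below this threshold. The signal is a fractional Brownian motion with Hurst index $H$, and the penalty is the squared $L^2$ norm of a fractional derivative of order $\alpha\le 1-H$. The control enters the drift of the state and a rough integral in the payoff. The coefficients are smooth and bounded, and for $H<1/2$ the noise acts only on the payoff.

For $\alpha>\max\{(1-H)/2,\,3/4-H\}$ we prove that subtracting an explicit deterministic running cost makes the mollified problems converge. The values converge at a polynomial rate, the payoffs $\Gamma$-converge to a densely defined functional, and the optimal controls accumulate at its maximisers. No smallness assumption is needed. For $\alpha\le(1-H)/2$ we show that no bounded continuous deterministic running costs achieve this. The threshold is therefore sharp for $H\ge1/2$. For Brownian motion it is $\alpha=1/4$.

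## 1. Introduction

In pathwise control the driving signal is fixed before the optimisation takes place. We consider the dynamics
$$dX_t=b(X_t,\gamma_t)\,dt+\lambda(X_t)\,dB_t,\qquad X_0=x,\qquad \gamma=a+I^\alpha_{0+}u,\tag{1.1}$$
on $[0,1]$. Here $X$ takes values in $\mathbb R^e$, the control $\gamma$ takes values in $\mathbb R^\ell$, and $B$ is a $d$-dimensional two-sided fractional Brownian motion with Hurst index $H\in(0,1)$. The operator $I^\alpha_{0+}$ is the Riemann–Liouville integral, and $u\in L^2$ is the pseudo-control. For each realisation of $B$ we wish to maximise
$$\int_0^1\psi(X_t,\gamma_t)\cdot dB_t+\Phi(X,\gamma)-\frac12\int_0^1|u_t|^2dt.\tag{1.2}$$

Diehl, Friz and Gassiat [DFG] developed rough pathwise control with a controlled drift and observed that the problem degenerates when the control multiplies the noise. Allan and Cohen [AC] removed the degeneracy by penalising $\dot\gamma$. Cass, Crisan and Iannucci [CCI] replaced $\dot\gamma$ by a fractional derivative of order $\alpha>\lfloor p\rfloor/p$, for a $p$-rough driver and a penalty of sufficiently high power. In both theories the control has complementary Young regularity, which for (1.2) corresponds to $\alpha+H>1$. The last section of [CCI] asks whether the problem can be well posed for less regular controls.

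Taken literally, (1.2) has infinite value when $\alpha+H\le1$. We show that, in a range of exponents, the divergence is deterministic and local in $(X_t,\gamma_t)$, so that a running cost removes it. Scaling suggests the lower end of this range. An order-one change of the control on an interval of length $\nu$ costs $\nu^{1-2\alpha}$ and can earn $\nu^H$. Such changes are unprofitable at small scales exactly when $\alpha>(1-H)/2$.

The first-order condition for (1.2) is a singular fractional elliptic equation, similar to the generalised parabolic Anderson model. We use the flow approach to singular equations, which goes back to Polchinski [P] and Kupiainen [K] and was developed by Duch [D1, D2]. The remainder equation of Section 4 is modelled on [DGR, CF], and [CF] also uses trees as coordinates. The elliptic theory in [D2] requires a small coupling. Global bounds for related parabolic equations are proved in [ES, SS]. Those results concern solutions of an equation, whereas we must compare the global maxima of non-concave functionals whose individual terms diverge. Renormalised variational problems for particular models appear in [BG, IORT, BER].

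Two arguments carry the proof. First, we bound the force along every optimal control by an induction from small to large scales. This makes the value Lipschitz in the initial state, uniformly in the mollification. Second, we realise a change of mollification as a change of initial state in an enlarged system. Convergence of the values then follows from the Lipschitz bound. Our negative result is a small-scale version of the argument of Imry–Ma [IM] and Aizenman–Wehr [AW].

The paper is organised as follows. Section 2 constructs the counterterm. Section 3 estimates the state and the multilinear forms attached to trees. Section 4 proves the a priori bounds, and Section 5 passes to the limit. Section 6 proves the negative result. The stochastic estimates are in the appendix.

We make the following standing assumption.

**(A)** The functions $b,\lambda,\psi$ are smooth and bounded, with bounded derivatives of all orders. The path $a$ is deterministic, continuous and of bounded variation. If $H<1/2$, then $\lambda\equiv0$.

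A *reward* is a functional $\Phi$ satisfying, for some $L$,
$$|\Phi(X,\gamma)-\Phi(X',\gamma')|\le L\big(\|X-X'\|_\infty+\|\gamma-\gamma'\|_{L^1}\big).$$
This includes Lipschitz running and terminal rewards. A *mollifier* is an even function $\rho\in C_c^\infty(-1,1)$ with integral one. Put $\rho_\varepsilon=\varepsilon^{-1}\rho(\cdot/\varepsilon)$ and $\xi^\varepsilon=\rho_\varepsilon*\dot B$, and let $X^\varepsilon$ solve (1.1) with $\xi^\varepsilon dt$ in place of $dB$. Given a function $U_\varepsilon$, define
$$J_\varepsilon(x,\gamma)=\int_0^1\Big(\psi(X^\varepsilon_t,\gamma_t)\cdot\xi^\varepsilon_t-U_\varepsilon(X^\varepsilon_t,\gamma_t)-\tfrac12|u_t|^2\Big)dt,$$
$$v_\varepsilon(x,\Phi)=\sup_\gamma\big\{J_\varepsilon(x,\gamma)+\Phi(X^\varepsilon,\gamma)\big\}.$$
We set $J_\varepsilon=-\infty$ outside $a+I^\alpha_{0+}L^2$. The solution of (1.1) itself is denoted by $X^{x,\gamma}$. It is understood in the Young sense for $H>1/2$ and in the Stratonovich rough path sense for $H=1/2$.

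**Theorem 1.1 (Summary of the main results).** *Assume (A) and*
$$\alpha_c(H):=\max\Big\{\frac{1-H}2,\ \frac34-H\Big\}<\alpha\le1-H.$$
*Let $U_\varepsilon$ be the deterministic function defined in (2.7). There exist $\kappa>0$ and a random functional $J:\mathbb R^e\times L^1\to[-\infty,\infty)$ such that almost surely, along $\varepsilon=2^{-k}$, the following hold for all $x$ and all rewards $\Phi$.*

1. *The maximum*
$$v(x,\Phi)=\max_{\gamma\in L^1}\big\{J(x,\gamma)+\Phi(X^{x,\gamma},\gamma)\big\}$$
*is attained, finite and Lipschitz in $x$. Moreover $|v_\varepsilon(x,\Phi)-v(x,\Phi)|\le C\varepsilon^\kappa$, where the random constant $C$ depends on $(x,\Phi)$ only through $L$.*
2. *$J_\varepsilon(x,\cdot)$ $\Gamma$-converges to $J(x,\cdot)$ in $L^1$. That is, $\limsup J_\varepsilon(x,\gamma_\varepsilon)\le J(x,\gamma)$ whenever $\gamma_\varepsilon\to\gamma$, and for each $\gamma$ some sequence converging to $\gamma$ has $J_\varepsilon(x,\gamma_\varepsilon)\to J(x,\gamma)$. The functional $J(x,\cdot)$ is finite on a dense set.*
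3. *Optimal controls $\gamma_\varepsilon$ exist. The paths $\gamma_\varepsilon-a$ are bounded in every Hölder space of exponent less than $2\alpha+H-1$. Every limit point of $(\gamma_\varepsilon)$ is optimal for $v(x,\Phi)$.*
4. *If $\partial_y\psi(x,\cdot)\not\equiv0$, the values computed without the counterterm tend to $+\infty$.*

*Furthermore, for every mollifier, $v_\varepsilon(x,\Phi)$ converges in probability to the same limit as $\varepsilon\to0$ through all real values.*

The density statement in (2) shows that the counterterm does not produce a limit by freezing the control. The next theorem allows arbitrary counterterms, including time-dependent ones.

**Theorem 1.2 (Sharpness).** *Let $0<\alpha\le(1-H)/2$ and $d=1$. Let $\psi=\psi(y)$ be a non-constant function as in (A), with no state variable. There are no deterministic bounded continuous functions $U_\varepsilon(t,y)$ for which conclusions (1)–(3) of Theorem 1.1 hold.*

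For $H\ge1/2$ the two theorems are complementary. For $H<1/2$ they leave open the range $(1-H)/2<\alpha\le3/4-H$.

### 1.1 A toy model of insider trading

Consider a version of the example in [CCI]. A trader knows the whole path of a Brownian price $B$ and holds the bounded position $\psi(\gamma_t)=\tanh\gamma_t$. The trader's gain is $\int\psi(\gamma)\,dB-\frac12\|u\|_{L^2}^2$.

For $1/4<\alpha\le1/2$ the optimal gain diverges as $\varepsilon\to0$. When $\alpha>1/3$ the counterterm has a single term:
$$U_\varepsilon(y)=\tfrac12C_\varepsilon\,\psi'(y)^2,\qquad C_\varepsilon=\mathbb E\|I^\alpha_{1-}\xi^\varepsilon\|^2_{L^2[0,1]}\to\infty .$$
It can be read as the profit rate of short-lived trades around the position $\psi(y)$. Once this rate is charged as a fee, the value converges, and so do the optimal strategies (Remark 5.1). The number of terms in (2.7) increases without bound as $\alpha\downarrow1/4$. For $\alpha\le1/4$ no such fee gives a limiting problem with the properties in Theorem 1.1.

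## 2. Fractional kernels and renormalised trees

### 2.1 Exponents

Put $N=\lfloor(1-H)/(2\alpha+H-1)\rfloor+1\ge2$ and $H^*=\max\{H,1/2\}$. For $\sigma<H$ set
$$\beta=1-\sigma,\qquad\delta=2\alpha-\beta,\qquad\sigma_n=\sigma+(n-1)\delta.$$
Then
$$\sigma_m+\sigma_n+2\alpha-1=\sigma_{m+n}.\tag{2.1}$$
Let $\theta=\sigma$ if $H\ge1/2$, and $\theta=1$ otherwise.

The condition $\alpha>\alpha_c(H)$ says exactly that $\sigma_2>H^*$ at $\sigma=H$. We can therefore fix $\kappa\in(0,1/20)$ such that, for all $\sigma\in[H-3\kappa,H)$,
$$\sigma>0,\qquad\sigma_2>H^*,\qquad\sigma_2+\theta>1,\qquad\sigma_N<1<\sigma_{N+1},\tag{2.2}$$
and also $\sigma>1/2$ if $H>1/2$. Note that $0<\delta<\alpha$. Outside the appendix we take $\sigma=H-3\kappa$.

We write $\mathcal P_\nu$ for the partition of $[0,1]$ into half-open intervals of dyadic length $\nu$, and $t_Q$ for the left endpoint of $Q$. We set $\|\chi\|_{BV}=\sup|\chi|+\operatorname{Var}\chi$.

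### 2.2 A decomposition into scales

Fix a smooth $\eta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $0<\nu\le1$ let
$$k_\nu(t)=\frac{t_+^{\alpha-1}}{\Gamma(\alpha)}\eta(t_+/\nu),\qquad K_\nu(t,s)=\int_0^{t\wedge s}k_\nu(t-r)k_\nu(s-r)\,dr,\qquad\dot K_\nu=\partial_\nu K_\nu .$$
We view these kernels as symmetric operators on $[0,1]$, and put $K_0=0$. Then $K:=K_1=I^\alpha_{0+}I^\alpha_{1-}$, where $I^\alpha_{1-}$ is the adjoint of $I^\alpha_{0+}$.

The kernel $K_\nu$ vanishes for $|t-s|\ge2\nu$ and depends only on $t-s$ when $t,s\ge2\nu$. Also
$$\sup_t\int|K_\nu(t,s)|\,ds\lesssim\nu^{2\alpha},\qquad\sup_t\int|\dot K_\nu(t,s)|\,ds\lesssim\nu^{2\alpha-1}.\tag{2.3}$$

**Lemma 2.1.** *For bounded $f$, let $\langle f\rangle_{t,\nu}$ be the supremum of $|\int_If|$ over intervals $I\subset[t-2\nu,t+2\nu]\cap[0,1]$. Then*
$$|\dot K_\nu f(t)|\lesssim\nu^{2\alpha-2}\langle f\rangle_{t,\nu},\qquad|(\dot K_\nu f)'(t)|\lesssim\nu^{2\alpha-3}(1+\nu/t)^{1-\alpha}\langle f\rangle_{t,\nu}.$$
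*In particular, on an interval of length $O(\nu)$, the $BV$ norm of $\dot K_\nu f$ is $O(\nu^{2\alpha-2}\sup_t\langle f\rangle_{t,\nu})$.*

*Proof.* The function $\dot k_\nu=\partial_\nu k_\nu$ is smooth and supported in $[\nu,2\nu]$. We have $\dot K_\nu(t,s)=A(t,s)+A(s,t)$, where
$$A(t,s)=\int_0^tk_\nu(r)\,\dot k_\nu(s-t+r)\,dr.$$
Differentiating at $\nu=1$ and then rescaling gives, for $i,j\in\{0,1\}$,
$$|\partial_t^i\partial_s^j\dot K_\nu(t,s)|\lesssim\nu^{2\alpha-2-i-j}(1+\nu/t)^{i(1-\alpha)}(1+\nu/s)^{j(1-\alpha)}.$$
Integration by parts in $s$ proves the claim. ∎

### 2.3 Trees and the counterterm

A tree $\tau$ has $|\tau|\le N$ vertices, and each vertex $i$ carries a label $k(i)\in\{1,\dots,d\}$. Fix a smooth function $\xi$ with values in $\mathbb R^d$. Fix also constants $c^\tau$, for $|\tau|\ge2$, which depend only on the isomorphism class of the labelled tree. Put $\omega^\tau(t)=\xi^k_t$ if $\tau$ is a single vertex with label $k$, and $\omega^\tau(t)=-c^\tau$ otherwise.

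For bounded functions $g=(g_i)_{i\in\tau}$ on $[0,1]$, define
$$T^\tau_\nu(g)=\sum_{E}\int\prod_{\{i,j\}\in E}K_\nu(t_{S(i)},t_{S(j)})\prod_S\Big(\omega^S(t_S)\prod_{i\in S}g_i(t_S)\,dt_S\Big).\tag{2.4}$$
Here $E$ runs over sets of edges, $S$ runs over the components left when the edges in $E$ are deleted, and $S(i)$ is the component containing $i$. Each $t_S$ ranges over $[0,1]$.

Let $T^{\tau,i}_\nu(g)$ be the bounded function whose integral against $\chi$ equals $T^\tau_\nu(g)$ with $g_i$ replaced by $\chi g_i$. Deleting an edge $\{i,j\}$ leaves two trees $\tau_i\ni i$ and $\tau_j\ni j$. Differentiating (2.4) gives
$$\partial_\nu T^\tau_\nu(g)=\sum_{\{i,j\}}\big\langle T^{\tau_i,i}_\nu(g),\dot K_\nu T^{\tau_j,j}_\nu(g)\big\rangle .\tag{2.5}$$
These forms are *local*: $T^{\tau,i}_\nu(g)(t)$ and its $\nu$-derivative depend only on $g$ and $\xi$ within distance $2N\nu$ of $t$.

When $\xi$ is a smooth centred Gaussian process, we always choose the constants by the condition
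$$\mathbb E\,T^\tau_1(1,\dots,1)=0,\qquad2\le|\tau|\le N.\tag{2.6}$$
The term $E=\emptyset$ in this expression is $-c^\tau$, and the other terms involve only constants of smaller trees. Thus (2.6) determines the constants recursively. By induction, $c^\tau$ and $T^\tau_\nu$ are multilinear in the processes placed at the vertices, and $c^\tau=0$ for odd $|\tau|$.

Let $\mathcal T_n$ be the set of trees on $\{1,\dots,n\}$ with vertex labels as above and with a label $l\in\{1,\dots,\ell\}$ on each edge. The edge labels play no role in (2.4). Let $\psi^\tau_i$ be obtained from $\psi^{k(i)}$ by applying $\partial_{y^l}$ once for each edge at $i$, where $l$ is the label of that edge. Define
$$U(x,y)=\sum_{n=2}^N\frac1{n!}\sum_{\tau\in\mathcal T_n}c^\tau\prod_{i=1}^n\psi^\tau_i(x,y).\tag{2.7}$$
The counterterm $U_\varepsilon$ is this function for $\xi=\xi^\varepsilon$. It depends on neither $\kappa$ nor $\eta$. Its first term is $\frac12C_\varepsilon|\partial_y\psi|^2$, where $C_\varepsilon=\mathbb E\|I^\alpha_{1-}\xi^{\varepsilon,1}\|_{L^2}^2$.

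### 2.4 The size of the noise

Put $\zeta_t=\int_0^t\xi$ and $W^{\tau,i}_\nu=T^{\tau,i}_\nu(1,\dots,1)$. Let $M_1$ be one plus the sum of the $\sigma$-Hölder seminorms of the components of $\zeta$. If $H=1/2$, add the $2\sigma$-Hölder seminorms of the iterated integrals $\int_s^t(\zeta^k_r-\zeta^k_s)\,d\zeta^{k'}_r$. For $2\le n\le N$ set
$$M_n=M_{n-1}+\sum_{|\tau|=n}\sum_{i\in\tau}\ \sup_{\nu\text{ dyadic}}\ \max_{Q\in\mathcal P_\nu}\nu^{-\sigma_n}\Big|\int_QW^{\tau,i}_\nu\Big|.$$
We write $M[\xi]=M_N$.

**Proposition 2.2.** *Let $\varrho\in C_c^\infty(-1,1)$ be even with integral zero, and let*
$$\Xi=(\xi^\varepsilon,\ \varepsilon^{-2\kappa}\varrho_\varepsilon*\dot B),$$
*regarded as a $2d$-dimensional noise. Every moment of $M[\Xi]$ is bounded, and $|c^\tau|\lesssim\varepsilon^{\sigma_{|\tau|}-1}$. The bounds are uniform in $\varepsilon\in(0,1]$ and in $\varrho$ from a bounded subset of $C^1$.*

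The proof is given in the appendix.

## 3. Estimates for the controlled dynamics

Sections 3 and 4 are deterministic. We fix a smooth $\xi$ and constants $c^\tau$ with $M[\xi]\le M$, and we drop the index $\varepsilon$. Unless stated otherwise, implicit constants depend only on $M$, the coefficients, the dimensions and the exponents.

For a scalar path $G$, define
$$[G]=\sup_{s<t}\bigg(\frac{|G_t-G_s|}{|t-s|^\theta}+\frac{|\int_s^t(G_r-G_s)\xi_r\,dr|}{|t-s|^{\theta+\sigma}}\bigg).$$
Let $X$ be the state associated with $(x,\gamma)$, and let $Z_t=\partial X_t/\partial x$.

**Lemma 3.1.** *Uniformly in $x$ and $\gamma\in L^1$, the matrices $Z$ and $Z^{-1}$ are bounded. If $G=\varphi(X)$ or $G=\varphi(X)Z^{jk}$, then $\|G\|_\infty+[G]\lesssim\|\varphi\|_{C^3_b}$. The map $(x,\gamma)\mapsto X$ is Lipschitz from $\mathbb R^e\times L^1$ to the continuous paths.*

*Proof.* The triple $(X,Z,Z^{-1})$ solves an equation driven by $\zeta$ and by the paths $\int b(X,\gamma)\,dt$ and $\int\partial_xb(X,\gamma)\,dt$. The last two are Lipschitz uniformly in $\gamma$. The vector fields are bounded for $X$ and linear for $Z^{\pm1}$.

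For $H>1/2$ the first two claims are the usual Young estimates. For $H=1/2$ they are the usual estimates for rough equations and integrals: $G$ is controlled by $\zeta$ with a remainder of order $2\sigma$ (see [FV, Chapter 10] and [FH, Chapters 4, 7, 8]). For $H<1/2$ we have $\lambda=0$, so $G$ is Lipschitz, and we integrate by parts.

Finally, the derivative of $X$ in a direction $(z,\chi)$ is
$$Z_t\Big(z+\int_0^tZ_s^{-1}\partial_yb(X_s,\gamma_s)\chi_s\,ds\Big),\tag{3.1}$$
which gives the last claim. ∎

The norm $M$ only measures trees with constant arguments. We now extend the bounds to the arguments that occur in the control problem.

**Proposition 3.2.** *Let $|\tau|=n$, $\mu\in(0,1]$ and $g_i=G_i\chi_i$. Suppose that one of the $\chi_i$ vanishes outside an interval $I$ with $|I|\le\mu$. For $t\in I$ put*
$$\mathcal N=\prod_i\big(|G_i(t)|+\mu^\theta[G_i]\big)\|\chi_i\|_{BV}.$$
*Then*
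$$|T^\tau_\mu(g)|\lesssim\mu^{\sigma_n}\mathcal N,\tag{3.2}$$
$$|\partial_\mu T^\tau_\mu(g)|\lesssim\mu^{\sigma_n-1}\mathcal N\qquad(n\ge2).\tag{3.3}$$
*The constant in (3.2) is polynomial in $M_n$, and that in (3.3) is polynomial in $M_{n-1}$.*

*Proof.* We use induction on $n$. The quantity $|G(t)|+\mu^\theta[G]$ changes by a bounded factor when $t$ moves by $O(\mu)$. Hence each estimate, once proved, extends to intervals of length $O(\mu)$.

For $n=1$ and every interval $I'\subset I$,
$$\Big|\int_{I'}G\xi\Big|\lesssim\mu^\sigma\big(|G(t)|+\mu^\theta[G]\big).$$
Integration by parts against $\chi$ gives (3.2).

Let $n\ge2$. By locality we may multiply every $\chi_i$ by the indicator of the $2N\mu$-neighbourhood of $I$. Consider one term of (2.5). By the induction hypothesis and Lemma 2.1, $\dot K_\mu T_\mu^{\tau_j,j}(g)$ is supported in an interval of length $O(\mu)$. Its $BV$ norm is at most a constant times $\mu^{2\alpha-2+\sigma_{|\tau_j|}}$ times the factors of $\mathcal N$ belonging to $\tau_j$. Absorb this function into $\chi_i$ and apply the induction hypothesis to $\tau_i$. By (2.1), this proves (3.3).

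We prove (3.2) by a sewing argument. By (3.3) we may assume that $\mu$ is dyadic. Normalise each factor of $\mathcal N$ to one, and suppose that $\chi_1$ vanishes outside $I$. Write $W_\nu=W_\nu^{\tau,1}$ and $\Pi=\prod_ig_i$. For dyadic $\nu\le\mu$ set
$$D_\nu=T^\tau_\nu(g)-\sum_{Q\in\mathcal P_\nu}\Pi(t_Q)\int_QW_\nu .$$
As $\nu\to0$, both terms tend to $-c^\tau\int\Pi$, by (2.3) and the boundedness of $\xi$. Thus $D_\nu\to0$. Moreover,
$$\begin{aligned}D_\nu-D_{\nu/2}={}&\sum_{Q\in\mathcal P_\nu}\int_{\nu/2}^\nu\Big[\partial_rT^\tau_r(1_Qg_1,g_2,\dots)-\partial_rT^\tau_r\big(1_Qg_1(t_Q),g_2(t_Q),\dots\big)\Big]dr\\&+\sum_{Q\in\mathcal P_\nu}\ \sum_{Q'\in\mathcal P_{\nu/2},\,Q'\subset Q}\big(\Pi(t_{Q'})-\Pi(t_Q)\big)\int_{Q'}W_{\nu/2}.\end{aligned}$$

Let $\widehat Q$ be the $2N\nu$-neighbourhood of $Q$. In the first line, telescope over the arguments using
$$g_i-g_i(t_Q)=\big(G_i-G_i(t_Q)\big)\chi_i+G_i(t_Q)\big(\chi_i-\chi_i(t_Q)\big).$$
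Restrict the arguments to $\widehat Q$ by locality, and apply (3.3) at scale $r$. In the second line use the definition of $M_n$. The contribution of $Q$ is at most a constant times
$$\nu^{\sigma_n}\Big((\nu/\mu)^\theta+\sum_i\operatorname{Var}(\chi_i;\widehat Q)\Big).$$
Only $O(\mu/\nu)$ cells meet $I$, and the sets $\widehat Q$ have bounded overlap. Hence
$$|D_\nu-D_{\nu/2}|\lesssim\nu^{\sigma_n}(\nu/\mu)^{\theta-1}.$$
Since $\sigma_n+\theta>1$, summation gives $|D_\mu|\lesssim\mu^{\sigma_n}$. At most two cells contribute to the sum in $D_\mu$, and each contributes $O(\mu^{\sigma_n})$. ∎

## 4. Recovering the non-degeneracy

For smooth $\xi$ an optimal control exists. Indeed, the penalty is coercive and weakly lower semicontinuous, $I^\alpha_{0+}$ is compact on $L^2$, and the remaining terms are continuous in $\gamma$ with at most linear growth.

Fix an optimal control $\gamma$ for $(x,\Phi)$, with state $X$ and Jacobian $Z$. Define
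$$F_t=(F^x_t,F^y_t)=(Z_t^\top\partial_x,\ \partial_y)(\psi\cdot\xi_t-U)(X_t,\gamma_t),\qquad p_t=\int_t^1F^x_s\,ds,\qquad P=\|p\|_\infty .$$

**Lemma 4.1.** *There is $h\in L^\infty$ such that*
$$\gamma=a+Kf,\qquad f=F^y+h,\qquad\|h\|_\infty\lesssim P+L.\tag{4.1}$$

*Proof.* By (3.1), the derivative of $A(x,\gamma)=\int_0^1(\psi\cdot\xi-U)(X,\gamma)\,dt$ in the direction $(z,\chi)$ is
$$p_0\cdot z+\int_0^1F^y_t\cdot\chi_t\,dt+\int_0^1p_t\cdot Z_t^{-1}\partial_yb(X_t,\gamma_t)\chi_t\,dt.\tag{4.2}$$
Perturb $u$ in the directions $\pm w$. Optimality and Lemma 3.1 give
$$\big|\langle u,w\rangle-\langle F^y,I^\alpha_{0+}w\rangle\big|\lesssim(P+L)\|I^\alpha_{0+}w\|_{L^1}.$$
By the Hahn–Banach theorem, $u=I^\alpha_{1-}(F^y+h)$ for some $h$ with the stated bound. ∎

In particular $\gamma$ is continuous and of bounded variation, although so far without uniform bounds.

### 4.1 A local estimate

**Lemma 4.2.** *Let $Q\subset[0,1]$ be an interval and put $\phi_\nu=\gamma-K_\nu(1_Qf)$. Suppose that*
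$$\operatorname{Var}(\phi_\nu;I)\le1\quad\text{for all intervals }I\subset Q\text{ and all }\nu\text{ with }|I|\le\nu\le|Q|.\tag{4.3}$$
*Then*
$$\Big|\int_QF\Big|\lesssim|Q|^\sigma+|Q|^{1+\delta}\|h\|_\infty .$$

*Proof.* For bounded paths $X,\phi$, set
$$V^n_\nu(X,\phi)=\frac1{n!}\sum_{\tau\in\mathcal T_n}T^\tau_\nu\big((1_Q\psi^\tau_i(X,\phi))_{i}\big),\qquad V_\nu=\sum_{n=1}^NV^n_\nu .$$
Then $V_0=\int_Q(\psi\cdot\xi-U)$. Let $D$ and $D_X$ denote the $L^2$ gradients in $\phi$ and $X$. A tree with a marked edge corresponds to an unordered pair of trees, each with a marked vertex, together with an edge label. Therefore (2.5) gives the truncated Polchinski equation
$$\partial_\nu V_\nu=\frac12\sum_{m+n\le N}\langle DV^m_\nu,\dot K_\nu DV^n_\nu\rangle .\tag{4.4}$$
Write $\mathbb D=(Z^\top D_X,D)$, and let $\mathcal H^n_\nu\chi$ be the derivative of $\mathbb DV^n_\nu$ with respect to $\phi$ in the direction $\chi$. From now on these objects are evaluated at $(X,\phi_\nu)$.

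For functions $R$ supported in $Q$, define
$$\|R\|_\nu=\nu^{-1}\sup_{I\subset Q,\ |I|\le\nu}\Big|\int_IR\Big|.$$
Then $\|R\|_\nu\le\|R\|_\infty$, and $\|R\|_\mu\le2\|R\|_\nu$ for $\nu\le\mu$. We claim that, for $\nu\le|Q|$,
$$\|\mathbb DV^n_\nu\|_\nu\lesssim\nu^{\sigma_n-1},\qquad\|\mathcal H^n_\nu\dot K_\nu R\|_\nu\lesssim\nu^{n\delta-1}\|R\|_\nu .\tag{4.5}$$

The integral over $I$ of either function is a finite sum of forms $T^\tau_\nu(g)$ with $g_i(t)=\chi_i(t)\Gamma_i(t,\phi_\nu(t))$. Here $\Gamma_i(t,y)$ is a derivative of $\psi$ at $(X_t,y)$, possibly multiplied by an entry of $Z_t$. Each $\chi_i$ is a product of indicators, and one of them contains $1_I$. In the second case one $\chi_i$ also contains a component of $\dot K_\nu R$.

By locality, restrict all arguments to an interval $[t_0,t_1]\subset Q$ of length $O(\nu)$. There $\dot K_\nu R$ has $BV$ norm $O(\nu^{2\alpha-1}\|R\|_\nu)$ by Lemma 2.1, and $\phi_\nu$ has variation $O(1)$ by (4.3). On this interval,
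$$\Gamma_i(t,\phi_\nu(t))=\Gamma_i(t,\phi_\nu(t_0))+\int_{t_0}^{t_1}1_{\{t\ge r\}}\,\partial_y\Gamma_i(t,\phi_\nu(r))\,d\phi_\nu(r).$$
This is a superposition, with bounded total mass, of indicators multiplied by paths covered by Lemma 3.1. Proposition 3.2 and multilinearity now give (4.5).

Set $R_\nu=(R^x_\nu,R^y_\nu)=1_QF-\mathbb DV_\nu$, so that $R_0=0$. We have
$$\partial_\nu\phi_\nu=-\dot K_\nu(1_Qf),\qquad1_Qf=1_Qh+R^y_\nu+DV_\nu .$$
Together with (4.4), this yields
$$\partial_\nu R_\nu=\sum_{m\le N}\mathcal H^m_\nu\dot K_\nu(1_Qh+R^y_\nu)+\sum_{\substack{m,n\le N\\ m+n>N}}\mathcal H^m_\nu\dot K_\nu DV^n_\nu .$$
By (4.5), for $\mu\le|Q|$,
$$\|R_\mu\|_\mu\lesssim\int_0^\mu\Big(\nu^{\delta-1}\big(\|h\|_\infty+\|R_\nu\|_\nu\big)+\nu^{\sigma_{N+1}-2}\Big)d\nu .$$
The function $\nu\mapsto\|R_\nu\|_\nu$ is bounded because $\xi$ is smooth. Since $\delta>0$ and $\sigma_{N+1}>1$, Gronwall's lemma gives $\|R_\mu\|_\mu\lesssim1+\mu^\delta\|h\|_\infty$. Take $\mu=|Q|$ and use the first bound in (4.5). ∎

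### 4.2 Induction over scales

We now remove the hypothesis (4.3).

**Proposition 4.3.** *There are constants $C(M,L)$ and $\Theta(M,L)$, which also depend on $a$ but not on $x$, such that every optimal control satisfies*
$$\Big|\int_If\Big|\le C(M,L)|I|^\sigma\ \text{ for all intervals }I,\qquad P\le\Theta(M,L).$$
*Moreover $\Theta(M,L)/L\to0$ as $L\to\infty$.*

*Proof.* Lemma 2.1 has a singularity at $t=0$. To absorb it, we measure an interval $I=[s,t]$ by $m(I)=t^\alpha-s^\alpha$. Note that $|I|\le m(I)/\alpha$. Put
$$\varpi(r)=\int_0^1\nu^{\delta-1}\min(1,r/\nu)^\sigma\,d\nu ,$$
which tends to zero as $r\to0$.

Let $C_1$ be a large constant, independent of $L$. Call $r_0\in(0,1/2]$ *admissible* if, with $\Lambda=C_1(1+Lr_0^\beta)$,
$$C_1\Lambda\varpi(r_0)\le\tfrac12,\qquad C_1r_0^\delta\le\tfrac12,\qquad\operatorname{Var}(a;I)\le\tfrac12\ \text{ whenever }m(I)\le2r_0 .$$
Every sufficiently small $r_0$ is admissible. Fix one, and consider the statement
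$$\mathsf B(r):\qquad\Big|\int_If\Big|\le\Lambda|I|^\sigma\quad\text{whenever }m(I)\le r .$$
It holds for small $r$ because $f$ is bounded. We show that $\mathsf B(r)$ implies $\mathsf B(2r)$ for $r\le r_0$. The implicit constants below do not depend on $C_1$, $\Lambda$ or $L$.

*Step 1: condition (4.3) holds whenever $m(Q)\le2r$.* Let $\tilde f$ be either $f$ or $1_{Q^c}f$. Subdivision and Hölder's inequality give, for every interval $I$,
$$\Big|\int_I\tilde f\Big|\le2\Lambda\big(1+m(I)/r\big)^\beta|I|^\sigma .$$
Put $\ell_t=\nu(t+\nu)^{\alpha-1}$. The set $[t-2\nu,t+2\nu]\cap[0,1]$ has $m$-length $O(\ell_t)$. Lemma 2.1 therefore gives
$$|(\dot K_\nu\tilde f)'(t)|\lesssim\Lambda\nu^{\delta-1}\,\frac{t^{\alpha-1}}{\ell_t}\,(1+\ell_t/r)^\beta .$$
Let $I\subset Q$ with $|I|\le\nu$. On $I$, the function $\ell_t$ varies by a factor of at most two. Also $\ell_t\ge\nu/2$ and $m(I)\lesssim\min(\ell_t,r)$. Consequently
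$$\operatorname{Var}(\dot K_\nu\tilde f;I)\lesssim\Lambda\nu^{\delta-1}\Big(\frac{m(I)}{\ell_t}\Big)^{\sigma}\Big(\frac{m(I)}{\ell_t}+\frac{m(I)}r\Big)^\beta\lesssim\Lambda\nu^{\delta-1}\min(1,r/\nu)^\sigma .\tag{4.6}$$

By (4.1),
$$\phi_\mu=a+\int_\mu^1\dot K_\nu f\,d\nu+\int_0^\mu\dot K_\nu(1_{Q^c}f)\,d\nu .$$
Take $I\subset Q$ with $|I|\le\mu$. Estimate (4.6) applies directly to the first integral. On $Q$, the integrand of the second vanishes except within distance $2\nu$ of the endpoints. That set is covered by four subintervals of $Q$ of length at most $\nu$, and (4.6) applies to each. Thus
$$\operatorname{Var}(\phi_\mu;I)\le\operatorname{Var}(a;I)+C\Lambda\varpi(r)\le1,$$
provided $C_1$ is large.

*Step 2: closing the estimate.* Lemma 4.2 now applies to every $Q$ with $m(Q)\le2r$. Any interval $[t,1]$ splits into at most $1/r$ such intervals. Summing and using (4.1), we obtain
$$P\lesssim r^{-\beta}+r^\delta\|h\|_\infty\lesssim r^{-\beta}+r^\delta(P+L).$$
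For large $C_1$, admissibility allows us to absorb $r^\delta P$. Hence
$$P\lesssim r^{-\beta}+r^\delta L,\qquad\|h\|_\infty\lesssim r^{-\beta}+L.\tag{4.7}$$
A second application of Lemma 4.2 gives
$$\Big|\int_Qf\Big|\lesssim|Q|^\sigma+|Q|\,\|h\|_\infty\lesssim(1+Lr^\beta)|Q|^\sigma .$$
For large $C_1$ this is $\mathsf B(2r)$.

Start from $r=2^{-j}r_0$ with $j$ large and iterate. We obtain $\mathsf B(r_0)$, and (4.7) with $r=r_0$. This proves both bounds.

Finally, fix $\Lambda'\ge1$. The choice $r_0=(\Lambda'/L)^{1/\beta}$ is admissible for all large $L$, since $\Lambda=C_1(1+\Lambda')$ then stays fixed while $r_0\to0$. It gives $P\lesssim L(1/\Lambda'+r_0^\delta)$. As $\Lambda'$ is arbitrary, we may take $\Theta(M,L)=o(L)$. ∎

**Corollary 4.4.** *Every optimal control satisfies $\|\gamma-a\|_{C^\delta}\le C(M,L)$. The value is Lipschitz in $x$ with a constant $C(M,L)$. If $\Phi$ depends only on $\gamma$, this Lipschitz constant is at most $\Theta(M,L)$.*

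*Proof.* Lemma 2.1 and Proposition 4.3 give
$$|\dot K_\nu f(t)-\dot K_\nu f(s)|\le C(M,L)\,\nu^{\delta-1}\min(1,|t-s|/\nu)^\alpha .$$
Integrate in $\nu$, using $\delta<\alpha$ and $Kf(0)=0$. This proves the first claim.

Next, use an optimal control for $x$ as a competitor for $x'$. By (4.2) and Lemma 3.1,
$$v(x',\Phi)-v(x,\Phi)\ge-(P+CL)|x'-x|-C_\xi|x'-x|^2 .$$
The constant $C_\xi$ depends on $\xi$ and the $c^\tau$, but not on $x$ or $\gamma$. Subdividing the segment from $x$ to $x'$ removes the quadratic term. Now exchange $x$ and $x'$. The term $CL$ is absent when $\Phi$ does not depend on $X$. ∎

## 5. The limiting control problem

We now prove Theorem 1.1. Put $\varepsilon_k=2^{-k}$ and $\xi_k=\xi^{\varepsilon_k}$.

**Step 1: uniform bounds on the noise.** Set
$$\Xi_k=\big(\xi_k,\ \varepsilon_k^{-\kappa}(\xi_{k+1}-\xi_k)\big),\qquad\widetilde M_k=M\big[\big(\xi_k,\ \varepsilon_k^{-2\kappa}(\xi_{k+1}-\xi_k)\big)\big].$$
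Proposition 2.2, with $\varrho=\rho_{1/2}-\rho$, shows that $\sum_k\varepsilon_k^\kappa\widetilde M_k<\infty$ almost surely. Every non-constant term in the definition of $M$ is a seminorm of a multilinear expression in the noise. Therefore
$$M[\xi_{k+1}]\le M[\xi_k]+C\varepsilon_k^{2\kappa}\widetilde M_k,\qquad M[\Xi_k]\le M[\xi_k]+\varepsilon_k^\kappa\widetilde M_k .$$
Hence $M^*=\sup_kM[\Xi_k]$ is finite almost surely. We work on this event.

The same bounds show that the paths $\int\xi_k$ converge in $\sigma$-Hölder norm, together with their iterated integrals when $H=1/2$. In that case the limit is the Stratonovich lift [FV]. Continuity of the solution map gives $X^{\varepsilon_k}\to X^{x,\gamma}$ for smooth $\gamma$. By Lemma 3.1, the solution map extends continuously to $\gamma\in L^1$, and the states converge uniformly whenever the controls converge in $L^1$.

**Step 2: convergence of the values.** Fix a smooth compactly supported function $\pi$ with $\pi(s)=s$ on $[0,1]$. Enlarge the state to $(X,S)$, where $S$ is constant in time. Drive the enlarged system by $\Xi_k$, with coefficients
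$$\tilde\lambda(x,s)=\big(\lambda(x),\pi(s)\lambda(x)\big),\qquad\tilde\psi(x,s,y)=\big(\psi(x,y),\pi(s)\psi(x,y)\big).$$
These satisfy (A) and do not depend on $k$.

For $S=s\in[0,1]$, the enlarged system is the original one driven by $\xi_k+s\varepsilon_k^{-\kappa}(\xi_{k+1}-\xi_k)$. By multilinearity of the constants $c^\tau$, its counterterm is also the counterterm of that noise. Its value is thus $v_{\varepsilon_k}(x,\Phi)$ at $s=0$ and $v_{\varepsilon_{k+1}}(x,\Phi)$ at $s=\varepsilon_k^\kappa$. Corollary 4.4 gives
$$|v_{\varepsilon_{k+1}}(x,\Phi)-v_{\varepsilon_k}(x,\Phi)|\le C(M^*,L)\,\varepsilon_k^\kappa .$$
The values therefore converge at the stated rate to a finite limit $v(x,\Phi)$, which is Lipschitz in $x$.

For another mollifier $\rho'$ and $\varepsilon\in(\varepsilon_{k+1},\varepsilon_k]$, repeat the argument with $\varrho=\rho'_{\varepsilon/\varepsilon_k}-\rho$. The norm of the enlarged noise is bounded in probability by Proposition 2.2. This proves the last assertion of the theorem.

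**Step 3: $\Gamma$-convergence.** From now on $\varepsilon$ is dyadic and $x$ is suppressed. We recover the limiting functional from its Lipschitz envelopes, as in [DM]. Put
$$\Phi_{L,\gamma}(\gamma')=-L\|\gamma'-\gamma\|_{L^1},\qquad J(\gamma)=\inf_{L\ge0}v(\Phi_{L,\gamma})\le v(0).$$
If $\gamma_\varepsilon\to\gamma$, then
$$J_\varepsilon(\gamma_\varepsilon)\le v_\varepsilon(\Phi_{L,\gamma})+L\|\gamma_\varepsilon-\gamma\|_{L^1}$$
for every $L$. Hence $\limsup J_\varepsilon(\gamma_\varepsilon)\le J(\gamma)$.

Conversely, suppose $J(\gamma)>-\infty$, and let $\gamma_{\varepsilon,L}$ be optimal for $\Phi_{L,\gamma}$. Then
$$J_\varepsilon(\gamma_{\varepsilon,L})\ge v_\varepsilon(\Phi_{L,\gamma}),\qquad L\|\gamma_{\varepsilon,L}-\gamma\|_{L^1}\le v_\varepsilon(0)-v_\varepsilon(\Phi_{L,\gamma}).$$
The limit of the last expression is at most $v(0)-J(\gamma)$. Letting $L\to\infty$ slowly with $\varepsilon$ produces a recovery sequence. If $J(\gamma)=-\infty$, the constant sequence is one.

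Recovery sequences and Step 1 give $v(\Phi)\ge J(\gamma)+\Phi(X^{x,\gamma},\gamma)$ for every $\gamma$. By Corollary 4.4 the optimal controls are precompact, and the upper bound just proved gives equality at each of their limit points. This proves (1). It also proves (3), because $\kappa$ can be taken arbitrarily small.

**Step 4: density of the domain.** Fix $\bar\gamma\in L^1$. Again add a constant state $S$, this time with noise $\xi^\varepsilon$, the coefficient $\lambda$ unchanged, and $\tilde\psi=\pi(s)\psi$. At $s=0$ both the noise term of the payoff and the counterterm vanish. The value for $\Phi_{L,\bar\gamma}$ is then
$$-\inf_u\Big\{L\|a+I^\alpha_{0+}u-\bar\gamma\|_{L^1}+\tfrac12\|u\|_{L^2}^2\Big\}.$$
This is $o(L)$, since $I^\alpha_{0+}L^2$ is dense in $L^1$. By the last part of Corollary 4.4, passing to $s=1$ changes the value by $o(L)$, uniformly in $\varepsilon$. Hence $v(\Phi_{L,\bar\gamma})=o(L)$.

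A maximiser $\gamma_L$ for this reward has $J(\gamma_L)>-\infty$ and
$$L\|\gamma_L-\bar\gamma\|_{L^1}\le v(0)-v(\Phi_{L,\bar\gamma})=o(L).$$
Thus $\gamma_L\to\bar\gamma$, which completes (2).

**Step 5: divergence without the counterterm.** For $r\in[1/2,1]$, the Fourier transform of $t^{\alpha-1}1_{[0,r]}(t)/\Gamma(\alpha)$ has modulus $|z|^{-\alpha}+O(|z|^{-1})$. The spectral density of $\dot B$ is a multiple of $|z|^{1-2H}$. Hence, for some $C$ and all small $\varepsilon$,
$$C_\varepsilon\gtrsim\int_C^{1/(C\varepsilon)}z^{1-2H-2\alpha}\,dz\longrightarrow\infty .$$
If $N\ge3$, then $\alpha<1-H$ and $C_\varepsilon\gtrsim\varepsilon^{2\alpha+2H-2}$. The constants with $|\tau|\ge3$ are $O(\varepsilon^{\sigma_3-1})$, which is $o(C_\varepsilon)$ for small $\kappa$. In all cases $U_\varepsilon/C_\varepsilon\to\frac12|\partial_y\psi|^2$ uniformly.

The set of $\gamma$ with $\int|\partial_y\psi(X^{x,\gamma},\gamma)|^2dt>0$ is open in $L^1$. Under the hypothesis of (4) it contains a constant path, so it meets the domain of $J$. Along a recovery sequence for such a $\gamma$, the renormalised payoff converges and $\int U_\varepsilon\to\infty$. This proves (4) and completes the proof of Theorem 1.1. ∎

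**Remark 5.1.** Suppose that $\lambda=0$ and that $\psi=\psi(y)$ is injective. Then, for fixed $(x,\Phi)$, the limiting optimal control is almost surely unique, and so $\gamma_\varepsilon$ converges uniformly.

Indeed, for $h\in C_c^\infty(\mathbb R;\mathbb R^d)$ the map $r\mapsto v(x,\Phi+r\int h\cdot\psi(\gamma))$ is convex, and it equals the value for the noise $\dot B+rh$. A convex function is differentiable outside a countable set. By Fubini's theorem and the Cameron–Martin theorem, this map is almost surely differentiable at $0$. All maximisers therefore give the same value of $\int h\cdot\psi(\gamma)$. Now let $h$ run through a countable dense set.

## 6. Sharpness of the threshold

In this section we work in the setting of Theorem 1.2. We regard $v_\varepsilon=v_\varepsilon(0)$ as a functional of $\xi=\dot B$, and choose optimal controls $\gamma_\varepsilon(\xi)$ measurably.

**Proposition 6.1.** *Suppose that, along a sequence $\varepsilon\to0$, $v_\varepsilon$ converges in probability to a finite random variable $v$, and $\|\gamma_\varepsilon\|_\infty$ is bounded in probability. Then, for every $k\in C_c^\infty(\mathbb R)$,*
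$$v(\xi+k)+v(\xi-k)=2v(\xi)\quad\text{almost surely.}$$

*Proof.* For $h\in C_c^\infty(\mathbb R)$ the law of $\xi+h$ is equivalent to that of $\xi$. Call the density $\mathcal E_h$. These densities span a dense subspace of $L^2(\Omega)$, and
$$\mathbb E[\mathcal E_h\mathcal E_k]=e^{(h,k)},\qquad(h,k)=c_H\int\hat h(z)\overline{\hat k(z)}\,|z|^{2H-1}dz .$$
In particular $|(h,k)|\le C_k\|h\|_{L^1}$. By equivalence, both hypotheses also hold at $\xi+h$.

We have
$$v_\varepsilon(\xi+h)=\sup_\gamma\Big\{J_\varepsilon(\gamma)+\int_0^1(\rho_\varepsilon*h)\,\psi(\gamma)\,dt\Big\}.$$
So the second differences
$$S_\varepsilon(h)=v_\varepsilon(\xi+h)+v_\varepsilon(\xi-h)-2v_\varepsilon(\xi)$$
are non-negative and bounded. They converge in probability to a limit $S(h)$.

Fix $R>0$ and $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$. For $Q\in\mathcal P_\nu$ put
$$\varphi_Q(t)=\varphi\big((t-t_Q)/\nu\big),\qquad h_Q=R\nu^{H-1}\varphi_Q .$$
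By scaling, $(h_Q,h_Q)$ depends on neither $\nu$ nor $Q$.

*Step 1: an upper bound.* We claim that
$$\nu^{1-H}\sum_{Q\in\mathcal P_\nu}\mathbb E\,S(h_Q)\to0\qquad\text{as }\nu\to0.\tag{6.1}$$
Let $q$ be a weak-$*$ limit point of $\psi(\gamma_\varepsilon)$ in $L^\infty(\Omega\times[0,1])$. Using $\gamma_\varepsilon$ as a competitor and passing to the limit gives
$$v(\xi+h)-v(\xi)\ge\langle q(\xi),h\rangle\quad\text{almost surely.}$$
Apply this at $\xi\pm h$ in the direction $\mp h$. We get $S(h)\le\langle q(\xi+h)-q(\xi-h),h\rangle$. The expression in (6.1) is therefore at most
$$R\,\mathbb E\int_0^1q\,Y_\nu\,dt,\qquad Y_\nu=\sum_Q\varphi_Q\,(\mathcal E_{h_Q}-\mathcal E_{-h_Q}).$$
The family $Y_\nu$ is bounded in $L^2(\Omega\times[0,1])$. For each fixed $k$,
$$\mathbb E\big[\mathcal E_k(\mathcal E_{h_Q}-\mathcal E_{-h_Q})\big]=2\sinh(k,h_Q)=O(\nu^H)$$
uniformly in $Q$. Thus $Y_\nu\to0$ weakly, and (6.1) follows.

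*Step 2: exchanging controls on one cell.* Fix $k$ and write
$$\gamma=\gamma_\varepsilon(\xi),\qquad\gamma'=\gamma_\varepsilon(\xi+k),\qquad w=\gamma'-\gamma,\qquad\Delta_\varepsilon=\psi(\gamma')-\psi(\gamma).$$
Optimality of $\gamma'$ gives $J_\varepsilon(\gamma)-J_\varepsilon(\gamma')\le C_k$.

Here $\alpha<1/2$. In this range, $I^\alpha_{0+}L^2$ consists of the functions whose extension by zero belongs to $W^{\alpha,2}(\mathbb R)$, and it is stable under multiplication by indicators of intervals [SKM, GLY]. So $\gamma+1_Qw$ is an admissible control. Put
$$e_Q=J_\varepsilon(\gamma)-J_\varepsilon(\gamma+1_Qw).$$
Both $\psi(\gamma)\xi^\varepsilon$ and $U_\varepsilon(t,\gamma)$ are local in time. Expanding the quadratic penalty, we find
$$\sum_Qe_Q=J_\varepsilon(\gamma)-J_\varepsilon(\gamma')+\frac12\Big(\sum_Q\|D^\alpha_{0+}(1_Qw)\|^2_{L^2[0,1]}-\|D^\alpha_{0+}w\|^2_{L^2[0,1]}\Big).$$
The counterterm has dropped out of the last bracket.

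To estimate that bracket, extend all functions by zero. The squared $L^2(\mathbb R)$ norm of $D^\alpha_{0+}w$ is
$$c_\alpha\iint\frac{|w(t)-w(s)|^2}{|t-s|^{1+2\alpha}}\,ds\,dt .$$
It exceeds the squared norm on $[0,1]$ by at most $C\|w\|_\infty^2$, because
$$|D^\alpha_{0+}w(t)|\lesssim\|w\|_\infty\big((t-1)^{-\alpha}-t^{-\alpha}\big)\qquad(t>1).$$
The bracket is therefore at most
$$C\|w\|_\infty^2+2c_\alpha\sum_{Q\ne Q'}\int_Q\int_{Q'}\frac{|w(t)||w(s)|}{|t-s|^{1+2\alpha}}\,ds\,dt\lesssim\|w\|_\infty^2\,\nu^{-2\alpha}.$$
Since $2\alpha\le1-H$, we conclude that
$$\nu^{1-H}\sum_Qe_Q\le C_k(1+\|w\|_\infty^2).\tag{6.2}$$

*Step 3: conclusion.* Use $\gamma$ as a competitor for one of the noises $\xi\pm h_Q$, and $\gamma+1_Qw$ for the other. Choosing the better assignment gives
$$S_\varepsilon(h_Q)\ge\Big|\int h_Q\Delta_\varepsilon\Big|-e_Q-C\|\rho_\varepsilon*h_Q-h_Q\|_{L^1}.$$
Approximate $k$ by $\sum_Qk(t_Q)\varphi_Q$ and use (6.2). We obtain
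$$\Big|\int_0^1k\Delta_\varepsilon\Big|\le C_k\bigg(\frac{\nu^{1-H}}R\sum_QS_\varepsilon(h_Q)+\frac{1+\|w\|_\infty^2}R+\nu+\|1-\varphi\|_{L^1(0,1)}\bigg)+o(1),$$
where $o(1)$ refers to $\varepsilon\to0$. Choose $\varphi$ close to $1$, then $R$ large, and then $\nu$ small using (6.1). It follows that $\int k\Delta_\varepsilon\to0$ in probability. The same argument applies to $-k$.

Finally, optimality of $\gamma_\varepsilon(\xi\pm k)$ gives
$$S_\varepsilon(k)\le\int_0^1(\rho_\varepsilon*k)\big(\psi(\gamma_\varepsilon(\xi+k))-\psi(\gamma_\varepsilon(\xi-k))\big)\,dt .$$
The right side tends to zero in probability, so $S(k)=0$. ∎

*Proof of Theorem 1.2.* Suppose that (1)–(3) hold for some $U_\varepsilon$. We only use from (3) that the optimal controls are uniformly bounded. Proposition 6.1 then applies. Take $k$ equal to an integer $r$ on $[-1,2]$, and put $\Psi(\gamma)=\int_0^1\psi(\gamma_t)\,dt$. Almost surely,
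$$v(r\Psi)+v(-r\Psi)=2v(0)\qquad\text{for all }r\in\mathbb N.$$
The domain of $J$ is dense and $\Psi$ is continuous and non-constant. So the domain contains $\gamma^+$ and $\gamma^-$ with $\Psi(\gamma^+)>\Psi(\gamma^-)$. The left side is then at least
$$J(\gamma^+)+J(\gamma^-)+r\big(\Psi(\gamma^+)-\Psi(\gamma^-)\big),$$
which tends to infinity. This is a contradiction. ∎

## 7. Concluding remarks and future directions

For the problems (1.1)–(1.2), the Young threshold is the point at which a counterterm becomes necessary. A limiting control problem exists down to $\alpha_c(H)$, and for $H\ge1/2$ it cannot in general be continued further by local deterministic counterterms. Three questions remain.

First, in our setting the control does not enter the coefficient $\lambda$ of the state equation, as it does in [AC, CCI]. If it did, the leading correction to the Hamiltonian would formally be $-\frac12C_\varepsilon|\partial_y(\psi+p\cdot\lambda)|^2$, where $p$ is the costate. This is concave in $p$, which suggests that the renormalised problem would be a game.

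Second, for $H<1/2$ the bound $\alpha>3/4-H$ comes from the variance of the two-vertex tree. We have not shown that it is necessary. By analogy with [H], one may expect convergence in law after a further rescaling.

Third, we have not derived a dynamic programming principle or a fractional Hamilton–Jacobi–Bellman equation for the limit. Since the limiting problem is described through $J$, the first task would be to split $J$ at an intermediate time.

## Appendix A. Stochastic estimates

**Lemma A.1.** *Let $Y,Y'$ be square-integrable functions of the increments of $B$ in two intervals of length $r$ at distance at least $jr$, where $j\ge1$. Then*
$$|\operatorname{Cov}(Y,Y')|\lesssim j^{2H-2}\|Y\|_{L^2}\|Y'\|_{L^2}.$$
*The covariance is zero if $H=1/2$.*

This is a form of the local independence of fractional Brownian motion [NS]. We include a short proof.

*Proof.* For two jointly Gaussian families, the maximal correlation between square-integrable functionals equals the maximal correlation between linear functionals [KR]. By scaling and independence of the components, take $r=1$ and $d=1$. For test functions $\varphi,\varphi'$ supported in the two intervals,
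$$\mathbb E\big[\dot B(\varphi)\dot B(\varphi')\big]=H(2H-1)\iint\varphi(t)\varphi'(s)|t-s|^{2H-2}\,ds\,dt .$$
The kernel and its derivatives are $O(j^{2H-2})$ near these intervals. So the covariance is $O(j^{2H-2}\|\varphi\|_{W^{-1,2}}\|\varphi'\|_{W^{-1,2}})$.

It remains to check that
$$\|\varphi\|^2_{W^{-1,2}}\lesssim\int|\hat\varphi(z)|^2|z|^{1-2H}dz,$$
since the right side is a multiple of the variance of $\dot B(\varphi)$. This comparison of weights holds pointwise on $|z|\ge z_0$, for any fixed $z_0>0$. For $|z|\le1$, the support condition gives $|\hat\varphi(z)|\lesssim\|\varphi\|_{W^{-1,2}}$. The frequencies $|z|\le z_0$ can therefore be absorbed when $z_0$ is small. ∎

*Proof of Proposition 2.2.* We prove by induction on $n$ that, for every $\sigma\in[H-3\kappa,H-2\kappa)$, all moments of $M_n$ are uniformly bounded and $|c^\tau|\lesssim\varepsilon^{\sigma_{|\tau|}-1}$ for $2\le|\tau|\le n$. All the random variables involved belong to Wiener chaoses of order at most $N$, where all $L^p$ norms are equivalent.

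*The first level.* By scaling,
$$\|\Xi_t\|_{L^2}\lesssim\varepsilon^{H-1-2\kappa},\qquad\Big\|\int_s^t\Xi\Big\|_{L^2}\lesssim|t-s|^{H-2\kappa}.$$
For the second block we have used that the increments of $\varrho_\varepsilon*B$ have size $O(\min(\varepsilon,|t-s|)^H)$.

For $H=1/2$ we also need the bound $|t-s|^{1-4\kappa}$ for the iterated integrals. For the first block this is the standard estimate for mollified Brownian motion [FV]. For the remaining entries, integration by parts allows us to take the integrand to be a component of $\tilde\zeta=\varepsilon^{-2\kappa}\varrho_\varepsilon*B$.

If $|t-s|\le\varepsilon$, the pointwise bound on $\Xi$ suffices. Otherwise, note that $\tilde\zeta$ is a stationary Wiener integral with an odd kernel, while the kernels of $\Xi$ are even. Hence $\tilde\zeta_r\Xi_r$ is centred. It has size $O(\varepsilon^{-4\kappa})$ and range of dependence $2\varepsilon$, so
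$$\Big\|\int_s^t\tilde\zeta_r\Xi_r\,dr\Big\|_{L^2}\lesssim\varepsilon^{1/2-4\kappa}|t-s|^{1/2}\le|t-s|^{1-4\kappa}.$$
The term $\tilde\zeta_s\int_s^t\Xi$ is $O(|t-s|^{1-4\kappa})$ as well, since $\tilde\zeta_s$ has size $O(\varepsilon^{1/2-2\kappa})$. Kolmogorov's criterion, in its rough path form [FH, Chapter 3] when $H=1/2$, now bounds $M_1$.

*The induction step.* Let $|\tau|=n\ge2$, $W_\nu=W^{\tau,i}_\nu$ and $w_\nu=\partial_\nu W_\nu$. By (2.6),
$$W_\mu=-c^\tau+\int_0^\mu w_\nu\,d\nu,\qquad c^\tau=\int_0^1\mathbb E\Big[\int_0^1w_\nu(t)\,dt\Big]d\nu .\tag{A.1}$$
Estimate (3.3) and the induction hypothesis give
$$\Big\|\int_Iw_\nu\Big\|_{L^2}\lesssim\nu^{\sigma_n-1}\qquad\text{for }|I|\le\nu.\tag{A.2}$$

For $\nu\le\varepsilon$ we can also estimate (2.4) directly. Each component $S$ contributes $O(\varepsilon^{\sigma_{|S|}-1})$ in every $L^p$. By (2.3), the differentiated edge contributes $O(\nu^{2\alpha-1})$ and each other edge contributes $O(\varepsilon^{2\alpha})$. By (2.1),
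$$\|w_\nu(t)\|_{L^2}\lesssim\nu^{2\alpha-1}\varepsilon^{\sigma_n-1-2\alpha}.$$
With $\bar\nu=\max(\nu,\varepsilon)$, the two estimates combine to
$$\Big\|\int_Iw_\nu\Big\|_{L^2}\lesssim A_\nu:=\nu^{2\alpha-1}\bar\nu^{\,\sigma_n-2\alpha}\qquad\text{for }|I|\le\bar\nu.\tag{A.3}$$
Since $\sigma_n<1$, it follows that
$$|c^\tau|\lesssim\int_0^1\frac{A_\nu}{\bar\nu}\,d\nu\lesssim\varepsilon^{\sigma_n-1}.$$

We next show that
$$\Big\|\int_QW_\mu\Big\|_{L^2}\lesssim\mu^{\sigma_n}\qquad\text{for }Q\in\mathcal P_\mu .\tag{A.4}$$
For $\mu\le\varepsilon$, the pointwise bounds give $\mu\varepsilon^{\sigma_n-1}\le\mu^{\sigma_n}$. For $\mu>\varepsilon$ we treat the fluctuation and the mean separately.

Let $\nu\le\mu$, and split $Q$ into $O(\mu/\bar\nu)$ equal pieces of length between $\bar\nu/2$ and $\bar\nu$. By locality, the integral of $w_\nu$ over a piece depends only on the increments of $B$ within distance $O(\bar\nu)$ of it. Lemma A.1 and (A.3) give
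$$\Big\|\int_Q(w_\nu-\mathbb Ew_\nu)\Big\|_{L^2}\lesssim A_\nu\,(\mu/\bar\nu)^{H^*}.$$
The integral of this over $\nu\in(0,\mu)$ is $O(\mu^{\sigma_n})$, because $\sigma_n\ge\sigma_2>H^*$. This is where the threshold $\alpha_c(H)$ enters the stochastic estimates.

For the mean, stationarity and locality show that $\mathbb Ew_\nu(t)$ equals a constant $e_\nu$ on $[C\nu,1-C\nu]$. If this interval is empty or shorter than $\nu$, put $e_\nu=0$. By (A.2), $|e_\nu|\lesssim\nu^{\sigma_n-2}$, and for every interval $I$,
$$\Big|\mathbb E\int_Iw_\nu-e_\nu|I|\Big|\lesssim\nu^{\sigma_n-1}.$$
By (A.1),
$$\mathbb E\int_QW_\mu=\int_0^\mu\Big(\mathbb E\int_Qw_\nu-\mu\,\mathbb E\int_0^1w_\nu\Big)d\nu-\mu\int_\mu^1\mathbb E\Big[\int_0^1w_\nu\Big]d\nu .$$
The terms containing $e_\nu$ cancel in the first integral. Hence
$$\Big|\mathbb E\int_QW_\mu\Big|\lesssim\int_0^\mu\nu^{\sigma_n-1}d\nu+\mu\int_\mu^1\nu^{\sigma_n-2}d\nu\lesssim\mu^{\sigma_n}.$$
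This proves (A.4).

Finally, given $\sigma$, apply (A.4) with a slightly larger exponent $\sigma'<H-2\kappa$. By equivalence of moments,
$$\mathbb E\sum_{\mu}\sum_{Q\in\mathcal P_\mu}\Big|\mu^{-\sigma_n}\int_QW_\mu\Big|^p\lesssim\sum_\mu\mu^{p(\sigma'_n-\sigma_n)-1},$$
where $\mu$ runs over dyadic scales. The sum is finite for large $p$. This bounds all moments of $M_n$ and completes the induction. ∎
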